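# MORSE THEORY FOR ALMOST EVERY PROGRAM WITH C² INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara [8, Theorem M], building on Spingarn and Rockafellar [13], studied the program

$$(Q^u_v)\qquad \text{minimize }\{f(x)-u^Tx\ \text{ subject to }\ g(x)\le v\},$$

where $f:\mathbb R^n\to\mathbb R$ is $C^2$ and $g:\mathbb R^n\to\mathbb R^m$ is $C^n$. He proved that for almost every $(u,v)$ it is a strong Morse program with at most one global solution. In particular the feasible set is a manifold with corners, and the objective is a Morse function on it.

The $n$ derivatives of $g$ are needed for Sard's theorem, and later accounts still assume them [3, Theorem 2.7]. Bates's theorem [2] lowers $C^n$ to $C^{n-1,1}$, while Whitney's example [15] rules out $C^{n-1}$. Other work replaces high smoothness by semialgebraicity [3], [7]. The Morse theory of programs developed by Jongen, Jonker and Twilt [9] assumes a constraint qualification at every feasible point.

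We show that Morse theory remains valid when the feasible set is no longer a manifold. Assume only that $f,g\in C^2$, with $n$ and $m$ arbitrary. Then for almost every $(u,v)$:

1. The feasible points that admit Lagrange multipliers are nondegenerate and have distinct objective values.
2. The local minimum points are exactly the Karush–Kuhn–Tucker (KKT) points of index zero.
3. Over any field, the KKT points in a compact sublevel set form the basis of a cochain complex, graded by index, which computes the Čech cohomology of that set and of all pairs of lower sublevel sets.

This is Theorem C. It gives the Morse relations with no constraint qualification on $g$ (Theorem A), although the feasible set may have singular points and infinitely many components for almost every $v$ in an interval (Theorem E). Regular fixed $C^2$ constraints may be added. The same conclusions hold if the variable inequalities are replaced by one $C^2$ equation (Theorem D). They can fail for two $C^2$ equations when $n\ge5$ (Theorem E).

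Statement 1 is a routine use of Sard's theorem in equal dimensions. For inequalities, statement 2 is close to Clarke's theorem on calmness for almost every right-hand side [6]. Our contribution is statement 3, which to our knowledge is new. Its proof applies the monotonicity arguments of Clarke and of Struwe [14] to all cohomology classes at once.

## TABLE OF CONTENTS

I. Basic Definitions and Notation

II. Inequality Constraints
1. Properties of Homological Morse Programs
2. Calm Programs
3. The Morse Complex

III. One Equality Constraint

IV. Equality and Inequality Constraints

V. Appendix

## I. Basic Definitions and Notation

"Null" and "almost every" refer to Lebesgue measure. Throughout, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$, with $m\ge0$, and $f_u(x)=f(x)-u^Tx$.

As in [8, Section VI], we allow *fixed constraints*

$$X=\{x: G(x)\le0,\ K(x)=0\}.$$

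Here $G$ and $K$ are $C^2$ maps, and $0$ is assumed to be a regular value of $(G_I,K)$ for every subfamily $G_I$ of the components of $G$. The case $X=\mathbb R^n$ is included. Our programs are

$$(Q^u_v)\qquad \text{minimize }\{f_u(x)\ \text{ subject to }\ x\in X,\ g(x)\le v\},$$

$$(P^u_v)\qquad \text{minimize }\{f_u(x)\ \text{ subject to }\ x\in X,\ g(x)= v\}.$$

In either case $M$ denotes the feasible set. For $s\ge0$, the relaxed set $M_s\subseteq X$ is defined by $g_i\le v_i+s$ for all $i$ in $(Q^u_v)$, and by $|g_i-v_i|\le s$ for all $i$ in $(P^u_v)$. Superscripts denote sublevel sets: $Y^t=\{x\in Y:f_u(x)\le t\}$.

We call $f$ *superlinear* if $f(x)/|x|\to\infty$ as $|x|\to\infty$. In that case $M^t$ is compact, and an open set that contains it continues to do so after a small change of $(u,v,t)$.

For $x\in M$, let $B(x)$ be the Jacobian matrix of all constraints active at $x$, equations included.

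**Definition.** A point $x\in M$ is a *critical point* if $Df_u(x)^T+B(x)^T\lambda=0$ for some $\lambda$. It is a *KKT point* if the multipliers of the inequalities can be chosen nonnegative. A critical point is *nondegenerate* if

(a) the rows of $B(x)$ are linearly independent;

(b) the multipliers of the active inequalities are nonzero;

(c) the Hessian $\mathcal L(x)$ of the Lagrangian is a nondegenerate quadratic form on $\operatorname{Ker}B(x)$.

Its *index* is the number of negative squares of this form, and its *value* is $f_u(x)$.

We write $\check H(Y,Y')=\bigoplus_i\check H^i(Y,Y')$ for the Čech cohomology of a compact pair, with coefficients in a field. The standard facts that we use are collected in the Appendix.

## II. Inequality Constraints

Several results of this section hold for both programs. We state them for both, for use in Section III.

### 1. Properties of Homological Morse Programs

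**Definition.** A program is a *homological Morse program* if it has the following three properties.

**(H1)** Its critical points are nondegenerate and have distinct values.

**(H2)** Its local minimum points are exactly its KKT points of index $0$.

**(H3)** Let $T$ be any real number with $M^T$ compact, and fix any field. Let $C$ be the vector space whose basis is the set of KKT points in $M^T$, graded by index. Let $C_{>t}$ be the span of those with value greater than $t$. Then $C$ has a differential of degree $+1$ which sends each KKT point to a finite combination of KKT points of greater value, and

$$H^i(C_{>a}/C_{>b})\cong\check H^i(M^b,M^a)\qquad\text{for all } i\text{ and all } a<b\le T.$$

These isomorphisms commute with the maps induced by inclusions of pairs.

The definition allows infinitely many KKT points, and it allows feasible points with dependent active gradients. Points of the second kind contribute no generators to $C$.

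**Theorem A.** *In a homological Morse program, let $a<b$ with $M^b$ compact. Let $\nu_i$ be the number of KKT points of index $i$ with value in $(a,b]$, and put $R_i=\dim\check H^i(M^b,M^a)$. Then*

(a) *$R_i\le\nu_i$ for every $i$;*

(b) *if $\nu_0,\dots,\nu_i$ are finite, then*
$$\sum_{j\le i}(-1)^{i-j}R_j\le\sum_{j\le i}(-1)^{i-j}\nu_j,$$
*with equality when $i=n$.*

*Moreover, every homological Morse program has at most one global solution. If its feasible set is compact and connected, the number of local minimum points is at most one plus the number of KKT points of index $1$.*

*Proof.* The complex $C_{>a}/C_{>b}$ has dimension $\nu_i$ in degree $i$, which gives (a). The difference between the two sides of (b) is the rank of its differential in degree $i$. This rank is zero for $i=n$.

Two global solutions would be KKT points with the same value, contrary to (H1). For the last assertion, choose $T$ with $M^T=M$. The kernel of $C^0\to C^1$ is $\check H^0(M)$, which has dimension at most one. Q.E.D.

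We begin the study of generic properties with two familiar arguments. The first uses the map of [8, Theorem B].

**Lemma 1.** *For almost every $(u,v)$, the programs $(Q^u_v)$ and $(P^u_v)$ satisfy* (H1) *and have countably many critical points. At each critical point the multipliers of all active constraints are nonzero.*

*Proof.* Fix subfamilies $G_I$ and $g_J$. The set $N_I=\{G_I=0,\ K=0\}$ is a $C^2$ manifold, say of codimension $\ell$. Let $B$ be the Jacobian of $(g_J,G_I,K)$, and define

$$\Phi:N_I\times\mathbb R^{|J|+\ell}\to\mathbb R^n\times\mathbb R^{|J|},\qquad \Phi(x,\lambda)=\big(Df(x)^T+B(x)^T\lambda,\ g_J(x)\big).$$

This is a $C^1$ map between manifolds of equal dimension. By Appendix (1), its critical values form a null set, and so do the images of the hypersurfaces $\{\lambda_j=0\}$. Exclude every $(u,v)$ for which $(u,v_J)$ lies in one of these sets for some $I,J$.

A critical point with active sets $I,J$ satisfies $\Phi(x,\lambda)=(u,v_J)$. Hence its multipliers are nonzero, and the system

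$$\mathcal L(x)\dot x+B(x)^T\dot\lambda=0,\qquad B(x)\dot x=0$$

has only the trivial solution. Taking $\dot x=0$ shows that the rows of $B(x)$ are independent. If $\dot x$ lies in the radical of $\mathcal L(x)$ on $\operatorname{Ker}B(x)$, then $\mathcal L(x)\dot x\in\operatorname{Im}B(x)^T$, so $\dot x=0$. Thus $x$ is nondegenerate.

Cover the regular points of the maps $\Phi$ by countably many open sets on which they are diffeomorphisms. This gives countably many $C^1$ branches $x(u,v)$ which contain all the critical points just considered.

Along a branch, $B\,\partial_ux=0$. The value $\kappa(u,v)=f_u(x(u,v))$ therefore has $u$-gradient $-x(u,v)$. For two branches, the set $\{\kappa_1=\kappa_2,\ x_1\ne x_2\}$ is consequently a $C^1$ hypersurface. Exclude these countably many null sets as well. Q.E.D.

**Lemma 2** (cf. Araujo and Mas-Colell [1]). *For almost every $(u,v)$, every local minimum point of $(Q^u_v)$ or $(P^u_v)$ is strict.*

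*Proof.* Let $D$ be a closed ball with rational center and radius, and let $\mu(u,v)$ be the minimum of $f_u$ on $M\cap D$. This function is lower semicontinuous. When $M\cap D\neq\emptyset$, it is finite and concave in $u$, and $-x$ is a supergradient for every minimizer $x$.

The minimizer is thus unique wherever the partial derivatives in $u$ exist. The exceptional set is Borel and has null sections by Appendix (2), so it is null. Every local minimum point is an interior minimizer on some such ball. Q.E.D.

### 2. Calm Programs

In this subsection $f$ is superlinear, and coefficients lie in a prime field ($\mathbb Q$ or $\mathbb Z/p$). For $a<c$, define the space of classes *born at level $c$* by

$$E(a,c)=\{\alpha\in\check H(M^c,M^a):\ \alpha\text{ vanishes on }(M^t,M^a)\text{ for all }a<t<c\}.$$

**Definition.** The program is *calm* if the following holds for every prime field, every rational $a$, every real $c>a$ and every $\alpha\in E(a,c)$. There are $s_0>0$, $L>0$ and an extension $\beta\in\check H(M^c_{s_0},M^a)$ of $\alpha$ such that

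$$\beta\ \text{ vanishes on }\ (M_s^{c-Ls},M^a)\qquad\text{for }s=1/j\text{ and all large integers }j. \tag{1}$$

So a relaxation of size $s$ lowers the birth level by at most $Ls$. Clarke's calmness [6] is the analogous condition on the optimal value.

**Lemma 3.** *For almost every $(u,v)$, the program $(Q^u_v)$ is calm.*

*Proof.*\* Fix a prime field, rationals $a<b$, finite unions $\Pi'\subseteq\Pi$ of closed rational boxes, and a class $\beta\in\check H(\Pi,\Pi')$. There are countably many such choices. On the open set of parameters for which $M^b\subseteq\operatorname{int}\Pi$ and $M^a\subseteq\operatorname{int}\Pi'$, put

$$\sigma(u,v)=\sup\{t\in[a,b]:\ \beta\text{ vanishes on }(M^t,M^a)\}.$$

The pairs $(M^t,M^a)$ grow with $v$, so $\sigma$ is nonincreasing in $v$. If $\beta$ vanishes on $(M^t,M^a)$, it vanishes on a pair of neighborhoods by Appendix (5). These contain the corresponding pairs for nearby parameters. Hence $\sigma$ is lower semicontinuous.

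Let $e=(1,\dots,1)^T\in\mathbb R^m$. The set on which

$$\limsup_{j\to\infty}\ j\,\big(\sigma(u,v)-\sigma(u,v+e/j)\big)=\infty$$

is Borel. It is empty if $m=0$. Otherwise it meets each line parallel to $(0,e)$ in a null set, by Appendix (2), and so it is null. Let $(u,v)$ lie outside the union of these sets over all choices.

Now let $a$ be rational and $\alpha\in E(a,c)$. By Appendix (5), $\alpha$ is the restriction of some $\beta\in\check H(\Pi,\Pi')$ with $M^c\subseteq\operatorname{int}\Pi$ and $M^a\subseteq\operatorname{int}\Pi'$. Choose a rational $b>c$ with $M^b\subseteq\operatorname{int}\Pi$.

Then $\sigma(u,v)\ge c$. So for some $L>0$ we have $\sigma(u,v+e/j)>c-L/j$ for all large $j$. With $s=1/j$, the class $\beta$ vanishes on $(M_s^{c-Ls},M_s^a)$, and hence on $(M_s^{c-Ls},M^a)$. Finally, restrict $\beta$ to $(M^c_{s_0},M^a)$ for a small $s_0$. Q.E.D.

\* Differentiating a monotone minimax value is Struwe's device [14]. See [4] for a version that retains information on Morse indices.

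The next lemma replaces the deformation lemma of Morse theory. Its flow may leave the feasible set, but it does so slowly enough for (1) to apply.

**Lemma 4.** *Suppose $(Q^u_v)$ or $(P^u_v)$ is calm. Let $a$ be rational, and let $Y$ be a compact set with $M^a\subseteq Y\subseteq M^c$ that contains no KKT point of value $c$. Then every $\alpha\in E(a,c)$ vanishes on $(Y,M^a)$.*

*Proof.* In $(P^u_v)$, write each equation $g_i=v_i$ as two inequalities. This changes neither $M_s$ nor the set of KKT points. Take $\beta,s_0,L$ as in (1), and put $Z=Y\cap\{f_u=c\}$.

Let $x\in Z$. By Farkas's lemma there is a vector $d$ with $Df_u(x)d=-2$ and $DK(x)d=0$, along which every active inequality has nonpositive derivative. By the regularity of $X$, there is a vector $d'$ with $DK(x)d'=0$ and $DG_k(x)d'<0$ for all active $k$. Adding a small positive multiple of $d'$ to $d$ gives $d_x\in\operatorname{Ker}DK(x)$ with

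$$Df_u(x)d_x<-1,\qquad Dg_i(x)d_x<1/L,\qquad DG_k(x)d_x<0$$

for all active $i$ and $k$.

Project $d_x$ orthogonally onto the tangent spaces of $N=K^{-1}(0)$. The resulting $C^1$ vector field satisfies the same inequalities on a neighborhood of $x$ in $N$. Shrink this neighborhood so that on it $f_u>a$ and the inequalities inactive at $x$ remain strict.

Combine finitely many such fields, using nonnegative cutoff functions whose sum is at most $1$ and equals $1$ near $Z$. We obtain a compactly supported $C^1$ field $\xi$ on $N$ with these properties:

- $\xi=0$ on $M^a$;
- $Df_u\,\xi\le0$ everywhere, and $Df_u\,\xi\le-1$ near $Z$;
- $Dg_i\,\xi\le1/L$ wherever $g_i\ge v_i$;
- $DG_k\,\xi\le0$ wherever $G_k\ge0$.

The flow $\psi_t$ of $\xi$ fixes $M^a$ and maps $Y$ into $M^c_{t/L}$ for $t\ge0$. For small $t$ we also have $f_u\circ\psi_t\le c-t$ on $Y$. Near $Z$ this follows from the bound on $Df_u\,\xi$, and on the rest of $Y$ the function $f_u$ is bounded away from $c$.

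Take $s=1/j$ with $j$ large. The inclusion $(Y,M^a)\to(M^c_{s_0},M^a)$ is homotopic to $\psi_{Ls}$, and $\psi_{Ls}$ factors through $(M_s^{c-Ls},M^a)$. By (1), the restriction of $\beta$ to $(Y,M^a)$ is zero. Q.E.D.

### 3. The Morse Complex

We keep the conventions of the preceding subsection through Lemma 5. Let $A$ be the complex of global sections of the canonical flabby resolution of the constant sheaf on $M$ (Appendix (6)). Let $A_{>t}$ consist of the cochains whose support misses $M^t$. Since $f_u$ attains its minimum on each nonempty closed set,

$$A_{>t}=\bigcup_{t'>t}A_{>t'}. \tag{2}$$

By Appendix (6), $H(A_{>a}/A_{>b})=\check H(M^b,M^a)$.

**Lemma 5.** *Suppose $(Q^u_v)$ or $(P^u_v)$ is calm and satisfies* (H1). *Let $S$ be the set of values of KKT points. For each $c\in S$ there is a cochain $\omega_c$, whose degree is the index of the corresponding KKT point, such that*

(a) *$\omega_c\in A_{>t}$ for all $t<c$, and $d\omega_c\in A_{>c}$;*

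(b) *the class of $\omega_c$ in $H(A_{>t}/A_{>c})$ is nonzero for all $t<c$ close to $c$.*

*Moreover, for rational $a$ and real $c>a$,*

(c) *$E(a,c)$ is spanned by the class of $\omega_c$ if $c\in S$, and is zero otherwise.*

*Proof.* If $c\notin S$, apply Lemma 4 with $Y=M^c$. Now let $x_0$ be the KKT point of value $c$, and let $i$ be its index.

We first recall the normal form at $x_0$ (cf. [9]). On the manifold defined near $x_0$ by the equations, choose $C^2$ coordinates $(\zeta,\eta)$ centered at $x_0$, where the $\eta_k$ are the slacks of the active inequalities. Then

$$f_u(\zeta,\eta)=f_u(\zeta,0)+\sum_k\eta_k\,l_k(\zeta,\eta),$$

with $l_k\in C^1$ and $l_k(0)=\lambda_k>0$. Take the products $z''_k=\eta_kl_k$ as new coordinates. The function $f_u(\zeta,0)$ has a nondegenerate critical point of index $i$ at $0$, so Appendix (3) applies to it. We obtain topological coordinates $(y,z',z'')$ on $M$ near $x_0$, with $y\in\mathbb R^i$ and $z''\ge0$, in which

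$$f_u=c-|y|^2+q(z),\qquad z=(z',z''),\qquad q(z)=|z'|^2+\sum_kz''_k .$$

For $0<\delta\le\delta_0$, with $\delta_0$ small, put

$$W_\delta=\{|y|<\delta,\ q(z)<2\delta^2\},\qquad D_\delta=\{|y|<\delta,\ z=0\}.$$

The homotopy $(y,z)\mapsto(y,tz)$ is a proper deformation retraction of $W_\delta\cap M^c=\{|y|<\delta,\ q(z)\le|y|^2\}$ onto $D_\delta$. Therefore

$$\check H(M^c,M^c\setminus W_\delta)\cong H_{\rm cpt}(D_\delta), \tag{3}$$

where $H_{\rm cpt}$ denotes cohomology with compact supports. This space is one-dimensional and lies in degree $i$.

Let $\tau$ be a cocycle on $W_{\delta_0}$, supported in $\{y=0\}$, that represents the pullback under $y$ of a generator of $H^i(\mathbb R^i,\mathbb R^i\setminus0)$. Put $W'=W_{\delta_0/2}$ and $Z'=\{y=0\}\cap\overline{W'}$. By flabbiness, there is a global cochain $\omega_c$ which equals $\tau$ on $W'$ and vanishes on $M\setminus Z'$.

On $Z'$ we have $f_u\ge c$, with equality only at $x_0$. Also $d\omega_c$ vanishes near $x_0$. This proves (a).

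The restriction of $\omega_c$ to $M^c$ is a cocycle supported at $x_0$. For every $\delta\le\delta_0$ it restricts to a generator of $H_{\rm cpt}(D_\delta)$, and so it generates (3). For $\delta<\delta_0$, the disc $D_\delta$ is closed in $M^c\setminus M^{c-\delta^2}$. Restriction to this disc proves (b) with $t=c-\delta^2$.

Finally let $\alpha\in E(a,c)$, and take $\delta\le\delta_0$ with $\delta^2<c-a$. By (H1), Lemma 4 applies to $Y=M^c\setminus W_\delta$. The exact sequence of $(M^c,Y,M^a)$ shows that $\alpha$ comes from (3), so $\alpha$ is a multiple of the class of $\omega_c$. That class lies in $E(a,c)$ by (a). Q.E.D.

The values in $S$ can accumulate, so we cannot pass them one at a time in increasing order. We instead adapt the usual construction of a free model, in which generators are adjoined to kill the cohomology of a mapping cone. The work lies in showing that each KKT point is used exactly once.

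For any complex $A$ with a decreasing family of subcomplexes $A_{>t}$, write

$$H_A(a,b)=H(A_{>a}/A_{>b}),\qquad E_A(a,c)=\bigcap_{a<t<c}\operatorname{Im}\big(H_A(t,c)\to H_A(a,c)\big).$$

By exactness, $E_A(a,c)$ consists of the classes that vanish in every $H_A(a,t)$ with $a<t<c$. For the complex above it is $E(a,c)$.

**Proposition 6.** *Let $A$ be a filtered cochain complex over a field. Assume that* (2) *holds, that $A_{>t}=0$ for large $t$, and that each $H(A_{>t})$ has countable dimension. Let $S\subseteq\mathbb R$ be countable, and let homogeneous cochains $\omega_c$, $c\in S$, satisfy* (a)–(c) *of Lemma 5 with $E=E_A$.*

*Then there is a complex $C$ with basis $(e_c)_{c\in S}$, filtered by $C_{>t}=\operatorname{span}\{e_c:c>t\}$, such that $\deg e_c=\deg\omega_c$ and $de_c\in C_{>c}$. There is also a filtered chain map $\Theta:C\to A$ inducing isomorphisms $H_C(a,b)\to H_A(a,b)$ for all $a<b$.*

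*Proof.* A *partial model* consists of a finite set $S'\subseteq S$, a complex $C$ as described with basis $(e_c)_{c\in S'}$, and a chain map $\Theta:C\to A$ with $\Theta e_c-\omega_c\in A_{>c}$. By (a), $\Theta$ preserves filtrations. The empty set gives a partial model.

Let $V$ be the mapping cone:

$$V^i=A^i\oplus C^{i+1},\qquad d(\varphi,\xi)=(d\varphi-\Theta\xi,\,-d\xi),\qquad V_{>t}=A_{>t}\oplus C_{>t}.$$

It satisfies (2), and we regard $A$ as a subcomplex of $V$.

*Step 1. For rational $a<c$, the space $E_V(a,c)$ is spanned by the class of $\omega_c$ if $c\in S\setminus S'$, and is zero otherwise.*

For $t<c$ close to $c$, the quotient $C_{>t}/C_{>c}$ is either zero or spanned by $e_c$. By (b), the map $H_C(t,c)\to H_A(t,c)$ is injective. Hence $H_A(t,c)\to H_V(t,c)$ is onto.

The map $\iota:H_A(a,c)\to H_V(a,c)$ has a finite-dimensional kernel, since $C$ is finite-dimensional. For $\gamma\in E_V(a,c)$, the sets

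$$\iota^{-1}(\gamma)\cap\operatorname{Im}\big(H_A(t,c)\to H_A(a,c)\big)$$

are therefore nonempty finite-dimensional affine spaces. They decrease as $t\uparrow c$, so they have a common point. Thus $E_V(a,c)=\iota E_A(a,c)$.

If $c\in S'$, the class of $\omega_c$ in $H_A(a,c)$ is the image of the class of $e_c$, so $\iota$ kills it. Step 1 now follows from (c).

*Step 2. Let $c\in S\setminus S'$, and let $z\in\omega_c+V_{>c}$ be a cocycle of the same degree as $\omega_c$. Then the model extends to $S'\cup\{c\}$ so that $z$ becomes a coboundary in $V_{>t}$ for all $t<c$.*

Write $z=(\varphi,\xi)$, so that $d\varphi=\Theta\xi$, $d\xi=0$ and $\xi\in C_{>c}$. Set $\Theta e_c=\varphi$ and $de_c=\xi$. This is a partial model, and in its cone $z=-d(0,e_c)$.

*Step 3. For every real $a$, each homogeneous class $\gamma\in H(V_{>a})$ vanishes in some extension of the model.*

By (2) we may suppose that $a$ is rational. We may also suppose $\gamma\ne0$. The numbers $t\ge a$ for which $\gamma$ has a representative in $V_{>t}$ form an interval $[a,c)$. Indeed, this set has no largest element by (2), and it is bounded because $V_{>t}=0$ for large $t$.

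By exactness, the image of $\gamma$ in $H_V(a,c)$ is a nonzero element of $E_V(a,c)$. Step 1 shows that $c\in S\setminus S'$ and that, after scaling $\gamma$, this image is the class of $\omega_c$. So $\gamma$ has a representative in $\omega_c+V_{>c}$. Apply Step 2.

*Step 4. Each $c\in S$ occurs in some extension of the model.*

The cochain $d\omega_c$ is a cocycle of $V_{>c}$. By Step 3, after an extension it equals $dy$ for some $y\in V_{>c}$ of the same degree as $\omega_c$. If $c$ has not yet been used, apply Step 2 to $\omega_c-y$.

*Step 5. Passage to the limit.*

For each partial model, the spaces $H(V_{>a})$ with $a$ rational have countable homogeneous bases. A diagonal enumeration, using Steps 3 and 4, gives an increasing sequence of partial models in which every $c\in S$ occurs and every such basis element, from every stage, eventually vanishes.

The cone of the union then satisfies $H(V_{>a})=0$ for rational $a$. By (2), the same holds for real $a$. Hence $H_V(a,b)=0$ for all $a<b$, which is the assertion. Q.E.D.

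**Theorem B.** *Let $f$ be superlinear. If $(Q^u_v)$ or $(P^u_v)$ is calm and satisfies the conclusions of Lemmas 1 and 2, then it is a homological Morse program.*

*Proof.* Let $x$ be a local minimum point with value $c$, and let $a<c$ be rational. Since $x$ is strict, it is isolated in $M^c$. Its indicator function defines a class in $E(a,c)$ that is nonzero on $(M^a\cup\{x\},M^a)$. By Lemma 4, $x$ is a KKT point. The normal form in the proof of Lemma 5 shows that a KKT point is a local minimum point exactly when its index is zero. This proves (H2).

For (H3) over a prime field, apply Proposition 6 to $A/A_{>T}$ and the values in $S$ that are at most $T$. Conditions (a)–(c) hold by Lemma 5 for $c\le T$, and for $c>T$ the spaces $E(a,c)$ of this quotient are zero. Appendix (5) gives the countability of the dimensions. It also gives (H3) over any other field, by extension of scalars. Q.E.D.

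**Theorem C.** *Let $f,g\in C^2$, and let $X$ be as in Section I. Then for almost every $(u,v)\in\mathbb R^n\times\mathbb R^m$, the program $(Q^u_v)$ is a homological Morse program. In particular it has at most one global solution.*

*Proof.* For superlinear $f$, combine Lemmas 1, 2 and 3 with Theorem B.

In general, for each positive integer $r$ choose a superlinear $C^2$ function $f^{(r)}\ge f$ that equals $f$ on $\{|x|\le r\}$. For almost every $(u,v)$, all the programs with objectives $f^{(r)}_u$ are homological Morse programs.

Properties (H1) and (H2) involve only neighborhoods of one or two points, so they pass to $f$. If $M^T$ is compact, choose $r$ with $M^T\subseteq\{|x|<r\}$. Since $f^{(r)}\ge f$, replacing $f$ by $f^{(r)}$ changes neither the sets $M^t$ for $t\le T$ nor the KKT points in them. So (H3) passes to $f$ as well. Q.E.D.

*Remark.* The nondegeneracy argument in Lemma 1 does not use feasibility for the inactive constraints. If $g\in C^n$ and $X=\mathbb R^n$, Sard's theorem also makes $v_J$ a regular value of $g_J$ for every $J$ and almost every $v$. Together these give back [8, Theorem M]. Theorem E shows that this last regularity property fails for $C^{n-1}$ constraints.

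## III. One Equality Constraint

The sets $\{g=v\}$ are not nested, so the proof of Lemma 3 does not apply to them. For a single equation we recover calmness from the two sides $\{g\le v\}$ and $\{g\ge v\}$. In this case [8, Theorem C] assumes $g\in C^n$.

**Theorem D.** *Let $m=1$ and $f,g\in C^2$, and let $X$ be as in Section I. Then $(P^u_v)$ is a homological Morse program for almost every $(u,v)\in\mathbb R^n\times\mathbb R$.*

*Proof.* As in Theorem C, we may assume that $f$ is superlinear.

Fix a countable family of smooth functions $\theta:\mathbb R\to[0,1]$ with the following property: given a point and a neighborhood of it, some $\theta$ vanishes near the point and equals $1$ outside the neighborhood. Consider the countably many superlinear functions $\phi=f+\varepsilon\,\theta\circ g$, with $\varepsilon\ge0$ rational. Put

$$X_\pm=X\cap\{\pm g\le\pm v\}.$$

For almost every $(u,v)$ the following statements hold.

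- The program $(P^u_v)$ satisfies the conclusions of Lemmas 1 and 2.
- For every $\phi$, minimizing $\phi_u$ on $X$ is a homological Morse program (Theorem C with $m=0$).
- For every $\phi$, the programs of minimizing $\phi_u$ on $X_+$ and on $X_-$ are calm (Lemma 3).

By Theorem B it suffices to show that $(P^u_v)$ is then calm. Let $a$ be rational and let $\alpha\in E(a,c)$.

We first choose $\phi$ so that $c$ is not a KKT value on $X$. Because $X$ is regular, the multipliers of a convergent sequence of KKT points on $X$ converge. The limit is therefore a KKT point, even if the objectives also vary and converge in $C^1$. KKT points close to a nondegenerate one have the same active set, so they coincide with it by the local injectivity of the map $\Phi$ of Lemma 1. Hence the set $\Sigma$ of KKT points of $f_u$ on $X$ with value at most $c$ is finite.

No point of $\Sigma$ satisfies $g=v$, since it would be a critical point of $(P^u_v)$ with a zero multiplier. Choose $\theta$ to be $0$ near $v$ and $1$ near $g(\Sigma)$. For small $\varepsilon$, any KKT point of $\phi_u$ on $X$ with $\phi_u\le c$ satisfies $f_u\le c$ and lies close to $\Sigma$. There $\phi=f+\varepsilon$, so the point belongs to $\Sigma$. Choose a small rational $\varepsilon>0$ with $c\notin f_u(\Sigma)+\varepsilon$.

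From now on superscripts refer to $\phi_u$, which equals $f_u$ on $M_s$ for small $s$. Put

$$U_t=\check H(X^t,X^a),\qquad V_t=\check H(X_+^t,X_+^a)\oplus\check H(X_-^t,X_-^a).$$

By (H3) on $X$, the space $U_c$ is finite-dimensional, and the restriction $U_c\to U_t$ is an isomorphism for $t<c$ close to $c$. We have exact Mayer–Vietoris sequences, compatible with restriction in $t$:

$$U_t\xrightarrow{\ \iota\ }V_t\xrightarrow{\ \pi\ }\check H(M^t,M^a)\xrightarrow{\ \partial\ }U_t .$$

The class $\partial\alpha\in U_c$ restricts to zero for $t<c$, so it is zero. Write $\alpha=\pi\gamma$ with $\gamma\in V_c$. For $t<c$ close to $c$, exactness shows that

$$\{\zeta\in U_c:\ \gamma-\iota\zeta\text{ restricts to zero in }V_t\}$$

is a nonempty affine space. These spaces are finite-dimensional and decrease as $t\uparrow c$, so they have a common point $\zeta$.

Write $\gamma-\iota\zeta=(\alpha_+,\alpha_-)$. Each $\alpha_\pm$ belongs to the space $E(a,c)$ of the program on $X_\pm$, and $\alpha$ is the difference of their restrictions. Take extensions $\beta_\pm$ satisfying (1), with common constants $L$ and $s_0$, where $s_0$ is small. Since $M_s=(X_+)_s\cap(X_-)_s$, the difference of the restrictions of $\beta_+$ and $\beta_-$ extends $\alpha$ and satisfies (1). Q.E.D.

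## IV. Equality and Inequality Constraints

Consider

$$(R^u_{v,w})\qquad\text{minimize }\{f_u(x)\ \text{ subject to }\ g(x)\le v,\ h(x)=w\},$$

where $h:\mathbb R^n\to\mathbb R^p$. In [8, Theorem O] both $g$ and $h$ are assumed to be $C^n$.

**Corollary 7.** *Let $f,g,h\in C^2$. For every regular value $w$ of $h$, the program $(R^u_{v,w})$ is a homological Morse program for almost every $(u,v)$. If $h\in C^{\max(2,\,n-p+1)}$, this applies to almost every $w$.*

*Proof.* Apply Theorem C with $X=h^{-1}(w)$. The last sentence follows from Appendix (1). Q.E.D.

The first example below shows that Theorem C cannot be deduced from Morse theory on manifolds. The second shows that Theorem D does not extend to two equations. The construction is of the kind used by Whitney [15] and Kaufman [10].

**Theorem E.** *Let $X=\mathbb R^n$.*

(a) *For $n\ge3$ there is a $C^{n-1}$ function $g$ with the following property. For every irrational $v\in(-1,0)$, the set $\{g\le v\}$ is compact, has infinitely many components, and contains a point with $g=v$ and $Dg=0$.*

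(b) *For $n\ge5$ there is a $C^2$ map $g:\mathbb R^n\to\mathbb R^2$ with the following property. For $f=0$, every $u\ne0$ and almost every $v\in[0,1]^2$, the program $(P^u_v)$ has exactly one feasible point and no critical point.*

*Proof.* Take $(p,k)=(1,n-1)$ for (a) and $(p,k)=(2,2)$ for (b). In both cases $kp<n$. For an integer $N$, put $r=1/(2\lceil N^{p/n}\rceil)$, and choose $N$ so large that $Nr^k>1$.

The interior of the unit cube contains disjoint closed cubes $Q_j$ of side $r$, indexed by $j\in\{0,\dots,N-1\}^p$. Choose smooth functions $\chi_j$ with values in $[0,1]$ and disjoint supports in the open unit cube, such that $\chi_j=1$ near $Q_j$. Put $\psi=\sum_j\chi_j\,j/N$.

Let $T_j$ be the positive homothety from the unit cube onto $Q_j$. For a word $\sigma=(j_1,\dots,j_\ell)$, put

$$T_\sigma=T_{j_1}\circ\dots\circ T_{j_\ell},\qquad Q_\sigma=T_\sigma([0,1]^n),\qquad w_\sigma=\sum_{i\le\ell}j_iN^{-i}.$$

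Define

$$h=\sum_{\ell\ge0}N^{-\ell}\sum_{|\sigma|=\ell}\psi\circ T_\sigma^{-1}.$$

The $\ell$-th term has $C^k$ norm $O((Nr^k)^{-\ell})$, so $h$ is $C^k$ with compact support. On the boundary of $Q_\sigma$ we have $h=w_\sigma$.

An infinite word determines a point, the intersection of its nested cubes. At this point $h=\sum_ij_iN^{-i}$. Also $Dh=0$ there, because each term of the series is locally constant.

(a) Let $w\in(0,1)$ be irrational, with base $N$ digits $j_1,j_2,\dots$. The boundaries of the nested cubes $Q_{j_1\dots j_\ell}$ miss $\{h\ge w\}$. For infinitely many $\ell$ we have $j_{\ell+1}<N-1$. For each such $\ell$, the set $\{h\ge w\}$ contains the cube $Q_{j_1\dots j_\ell,N-1}$, which lies between two consecutive boundaries. So this set has infinitely many components. Take $g=-h$ and $v=-w$.

(b) Away from the points determined by infinite words, $h$ takes its values in countably many line segments. Almost every $v\in[0,1]^2$ avoids these segments and has a unique base $N$ expansion. Then $h^{-1}(v)$ is a single point, at which $Dh=0$. This point is not critical when $u\neq0$. Take $g=h$. Q.E.D.

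*Remark.* Two cases are not settled here. One is a single variable $C^2$ equation combined with variable $C^2$ inequalities. The other is the exact smoothness needed for (H3) when there are two or more variable equations.

## V. Appendix

(1) *Sard's theorem.* The critical values of a $C^k$ map from an $n$-manifold to $\mathbb R^p$ form a null set if $k\ge\max(1,n-p+1)$. In particular, the image of a $C^1$ map is null if $n<p$.

(2) A monotone real function on an open interval has a finite derivative almost everywhere. A finite concave function on $\mathbb R^n$ is differentiable almost everywhere.

(3) *Morse lemma for $C^2$ functions* [11, Chapter 8]. Near a nondegenerate critical point of index $i$ and value $c$, a local homeomorphism transforms a $C^2$ function into $c-|y|^2+|z|^2$, with $y\in\mathbb R^i$.

(4) *Čech cohomology* [5, Chapters II and III], [12, Chapter 6]. On compact pairs in $\mathbb R^n$, Čech cohomology agrees with sheaf cohomology and is homotopy invariant. It has natural exact sequences for triples, and Mayer–Vietoris sequences for unions of two compact pairs. Also $\check H(Y,Y')=H_{\rm cpt}(Y\setminus Y')$, and $H_{\rm cpt}$ is invariant under proper homotopy.

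(5) *Continuity* [12, Chapter 6]. The space $\check H(Y,Y')$ is the direct limit of the spaces $\check H(\Pi,\Pi')$ over pairs of compact neighborhoods of $Y$ and $Y'$. Finite unions of closed rational boxes are cofinal among these and have finite-dimensional cohomology. Hence $\check H(Y,Y')$ has countable dimension and commutes with extension of the coefficient field.

(6) *Cochains with supports* [5, Chapter II]. Let $M\subseteq\mathbb R^n$ be closed, and let $\mathcal C^*$ be the canonical flabby resolution of the constant sheaf on $M$.

- Sections over open subsets, and sections of $\mathcal C^*|_Y$ for compact $Y\subseteq M$, extend to $M$.
- For $W$ open and $Z$ closed in $W$, the sections over $W$ supported in $Z$ compute the relative sheaf cohomology $H(W,W\setminus Z)$.
- For compact $Y'\subseteq Y\subseteq M$, the sections of $\mathcal C^*|_Y$ whose support misses $Y'$ compute $\check H(Y,Y')$.

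These identifications are compatible with restriction to subspaces and with enlargement of the allowed supports.
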